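# Exponential lower bounds for a stochastic EM algorithm for estimating three or more mixing proportions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We examine how far the asymptotic theory of Diebolt and Celeux for the stochastic EM algorithm (SEM) can be made uniform. The mixture has $K\ge3$ known components with proportions at least $\varepsilon$, and SEM restarts whenever a proportion falls below a threshold $c$. Take $c\ge N^{-1/4}$, where $N$ is the sample size, and a deterministic restart point. Over a class of mixtures on which maximum likelihood is uniformly consistent, uniform consistency of SEM requires $c$ to be exponentially small in $1/\varepsilon$, provided $K\varepsilon$ stays away from 1. For the best restart point, the critical value of $\log(1/c)$ is asymptotic to $(1/\varepsilon-K)\log K$ as $K\to\infty$.

Lowering the threshold does not remove the exponential cost. There is a mixture on which, for $N\ge\varepsilon^{-40}$, EM succeeds in polynomially many iterations, while SEM restarted from equal proportions needs exponentially many observations or iterations. A related obstruction holds for four normal components with any restart distribution, and for the global sequential version of SEM.

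**Keywords:** *Stochastic EM; Mixing Proportions; Lower Bounds; Uniform Consistency; Thresholds; Sequential Algorithms.*

## 1 Introduction

The aim of this article is to find the sample sizes and thresholds for which the SEM algorithm of Celeux and Diebolt (1985) can estimate the proportions of a mixture of known densities.

At each iteration, SEM draws a label for every observation from its current conditional distribution and takes the label frequencies as the new proportions. Since an empty class would stay empty, Diebolt and Celeux (1992) restart the algorithm from a preassigned distribution whenever a frequency falls below a threshold $c$. Their estimator is the mean of the stationary distribution of the resulting Markov chain. For two components, they prove that it is asymptotically equivalent to the maximum likelihood (ML) estimator, and that the stationary distribution is asymptotically normal. They prove a similar limit theorem for a "global" sequential version. Their Remarks 3.5 and 4.5 state that the normal limits carry over to $K\ge3$ components.

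Nielsen (2000) obtained normal limits for general regular models under a tightness assumption. Like the original results, these concern one fixed model. Blömer, Bujna and Kuntze (2014) gave finite-sample bounds showing that one SEM step is close to one EM step, provided the expected class sizes at that step are not too small. This leaves open how small the classes become along the way.

For EM, Naim and Gildea (2012) reported slow convergence when a small component overlaps a large one. Jin et al. (2016) proved that exponentially many random starts may be needed when the component means are unknown, because of bad local maxima. With known components there are no such maxima. The loglikelihood is concave, and after $m$ iterations from equal proportions EM is within $(\log K)/m$ of its maximum, per observation (Zhao, 2022). One might therefore expect SEM to behave well for moderate samples. We consider three questions.

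1. If all proportions are at least $\varepsilon$, which thresholds make SEM uniformly consistent?
2. With the best threshold, how many observations and iterations does SEM need?
3. Does a random restart, or the sequential version, change the picture?

With two components, $c\le\varepsilon/2$ is small enough (Remark 3.2). With three, the answers to the first two questions are exponential in $1/\varepsilon$. The reason is that the EM path can take the weight of a true component down to an exponentially small value before restoring it. EM passes through such values, but SEM cannot, because its weights are frequencies. Mollison (1991) pointed out an analogous discrepancy between deterministic and stochastic epidemic models. We know of no earlier lower bound of this kind for SEM.

Section 2 sets up the problem and gives three preliminary lemmas. Section 3 treats Questions 1 and 2 by upper and lower bounds whose exponents agree as $K\to\infty$. It also shows that adding one to each class count restores polynomial behavior. Section 4 treats Question 3 for normal components.

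Our examples either vary with $N$ or use a constant threshold. They show how far the theorems of Diebolt and Celeux can be extended, and do not contradict them.

## 2 Preliminary results

### 2.1 The mixture problem

Let $f_1,\dots,f_K$ be known densities with respect to a measure $\mu$, and put $h_p=\sum_kp_kf_k$ for a probability vector $p$. The observations $x_1,\dots,x_N$ are i.i.d. with density $h^*=h_{p^*}$. We write $|\cdot|$ for the $\ell^1$ norm, $D$ for the Kullback–Leibler divergence, and $\bar q=(1/K,\dots,1/K)$.

Let $\mathcal M(K,\varepsilon,\lambda)$ be the class of mixtures such that $\min_kp^*_k\ge\varepsilon$ and

$$\int\Big|\sum_kv_kf_k\Big|\,d\mu\ge\lambda|v|\quad\text{whenever }\sum_kv_k=0.\tag{2.1}$$

Necessarily $\lambda\le1$. The proportions are identifiable exactly when (2.1) holds for some $\lambda>0$.

### 2.2 The EM algorithm

Let $L_N(p)=N^{-1}\sum_i\log h_p(x_i)$, and let $\hat p$ maximize it. Define

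$$g_k(p)=\int\frac{f_kh^*}{h_p}\,d\mu,\qquad \hat g_k(p)=\frac1N\sum_i\frac{f_k(x_i)}{h_p(x_i)}.$$

The EM map is $\hat T_k(p)=p_k\hat g_k(p)$, and its population version is $T_k(p)=p_kg_k(p)$. Put $V(p)=D(p^*\|p)$. The first lemma is classical; see Csiszár and Tusnády (1984) and Zhao (2022).

**Lemma 2.1** *For a mixture in $\mathcal M(K,\varepsilon,\lambda)$ and every $p$ with positive coordinates,*

$$V(p)-V(T(p))\ge\tfrac12\Big(\int|h_p-h^*|\,d\mu\Big)^2\ge\tfrac12\lambda^2|p-p^*|^2,\tag{2.2}$$

$$D(\hat p\|p)-D(\hat p\|\hat T(p))\ge L_N(\hat p)-L_N(p).\tag{2.3}$$

The second lemma shows that the statistical problem has polynomial difficulty.

**Lemma 2.2** *Suppose $\Delta=(\log N/N)^{1/2}\le\varepsilon^2\lambda^2/2$. For a mixture in $\mathcal M(K,\varepsilon,\lambda)$, with probability at least $1-4K^2/N^2$, every $p$ satisfies*

$$|p-p^*|\le\frac{4\Delta}{\varepsilon^3\lambda^2}+\frac{2\{L_N(\hat p)-L_N(p)\}^{1/2}}{\varepsilon\lambda}.\tag{2.4}$$

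### 2.3 The SEM algorithm

Choose a threshold $c\in[1/N,1/K]$ and a distribution $\Gamma_N$ on $J=\{p:\min_kp_k\ge c\}$. Neither depends on the sample. The initial point $p^{(0)}$ is drawn from $\Gamma_N$.

A *step from $p$* gives observation $i$ the label $k$ with probability $p_kf_k(x_i)/h_p(x_i)$, independently over $i$, and computes the vector $p'$ of label frequencies. If $p'\in J$, the step is *accepted* and $p'$ is the next iterate. Otherwise the algorithm *restarts*: the next iterate is a new draw from $\Gamma_N$. A *run* consists of a draw from $\Gamma_N$ and the accepted iterates that follow it.

We write $\Psi_N$ for any stationary distribution of this chain given the sample, and $p_N^{sem}$ for its mean.

For $S\subset\{1,\dots,K\}$, put $p_S=\sum_{k\in S}p_k$. Let $0<\eta\le1$ and $\theta>0$. A step from $p$ is called *$(\eta,\theta)$-accurate* if

$$\big|\log\{p'_S/T_S(p)\}\big|\le\eta\quad\text{for every }S\text{ with }\max\{p'_S,T_S(p)\}\ge\theta .$$

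The next lemma is a uniform version of the Chernoff estimate used by Blömer, Bujna and Kuntze (2014).

**Lemma 2.3** *(i) Under the joint law of the sample and the simulations, any given step of SEM fails to be $(\eta,\theta)$-accurate with probability at most $2(2N)^K\exp(-N\theta\eta^2/12)$.*

*(ii) Let $F$ be a nonrandom set of at most $N^K$ positive probability vectors. Outside a set of samples of probability at most $2(2N)^K\exp(-N\theta\eta^2/24)$, a step from any $p\in F$ fails to be $(\eta,\theta)$-accurate with conditional probability at most $\exp(-N\theta\eta^2/24)$.*

The three lemmas are proved in the Appendix.

## 3 Main results

### 3.1 Theorems 1 and 2

Throughout this section $K\ge3$, $K\varepsilon\le1$, and $b\in(0,1)$ is fixed. The results are stated in terms of two exponents,

$$\Lambda^+=\Big(\frac1\varepsilon-K+1\Big)\log K,\qquad \Lambda^-=\Big(\frac{1-b}{\varepsilon}-K\Big)\log\frac{(K-2)b}{1-b}.\tag{3.1}$$

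Whenever $\Lambda^-$ is used, we assume $(K+1)\varepsilon\le1-b$. The examples of this section have the proportions

$$p^*=\big(1-(K-1)\varepsilon,\ \varepsilon,\dots,\varepsilon\big),\tag{3.2}$$

after a suitable numbering of the components. In particular $p_1^*>b$.

**Theorem 1** *Let $K$, $\varepsilon$, $c$ and $q$ depend on $N\to\infty$, and suppose that:*

*(A1) $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\log N)$;*

*(A2) $c\ge N^{-1/4}$;*

*(A3) $\Gamma_N$ is the Dirac measure at $q\in J$.*

*Put $\mathcal M_N=\mathcal M(K,\varepsilon,N^{-1/6})$. Uniformly on $\mathcal M_N$, the ML estimator satisfies $|\hat p-p^*|\le N^{-1/6+o(1)}$ with probability tending to 1. For SEM, the following hold.*

*(i) If $q=\bar q$ and $c\le\varepsilon e^{-2-\Lambda^+}$, then $|p_N^{sem}-p^*|/\varepsilon\to0$ in probability, uniformly on $\mathcal M_N$.*

*(ii) If $c\ge e^{1-\Lambda^-}$, then for every choice of $q$ there are mixtures in $\mathcal M_N$, with proportions (3.2), such that*

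$$\Psi_N\{p:p_1>b\}\to0\quad\text{in probability}.\tag{3.3}$$

*(iii) In place of (A1) and (A2), suppose that $K,\varepsilon,c,q$ are constant, that $\varepsilon$ is small enough in terms of $b$, and that $c\ge e^{1-\Lambda^-}$. Then (3.3) holds for one identifiable mixture with proportions (3.2), which does not depend on $N$.*

The second theorem allows all thresholds. This includes $c=1/N$, for which only an empty class causes a restart.

**Theorem 2** *Let $\varepsilon\to0$, let $K$ and $N\ge\varepsilon^{-40}$ depend on $\varepsilon$, and let all starts and restarts be at $\bar q$. Put $\mathcal M=\mathcal M(K,\varepsilon,\varepsilon^6)$.*

*(i) Suppose $N\ge\varepsilon^{-40}e^{\Lambda^+}$ and $c=1/N$. With probability tending to 1, uniformly on $\mathcal M$, SEM satisfies $|p^{(m)}-p^*|\le3\varepsilon^{3/2}$ for all $m$ with $\varepsilon^{-17}\le m\le e^{1/\varepsilon}$.*

*(ii) For small $\varepsilon$ there is a mixture in $\mathcal M$, with proportions (3.2) and not depending on $N$, such that for every threshold and every $M\ge1$,*

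$$P\big\{p^{(m)}_1>b\text{ for some }m\le M\big\}\le3MNe^{-\Lambda^-}.\tag{3.4}$$

*(iii) Let $M\ge\varepsilon^{-20}$. With probability tending to 1, uniformly on $\mathcal M$, the $M$th EM iterate is within $3\varepsilon^2$ of $p^*$. The same holds for the average of the first $M$ iterates of the variant of SEM that never restarts and converts the label counts $n_k$ into the weights $(n_k+1)/(N+K)$.*

**Remark 3.1** Suppose $K\to\infty$ and $K\varepsilon\le a<1$. Then $\liminf\Lambda^-/\Lambda^+\ge1-b/(1-a)$, and $b$ may be taken arbitrarily small. Both theorems therefore identify the exponent $(1/\varepsilon-K)\log K$ to first order.

For example, take $c=N^{-\alpha}$ with $0<\alpha\le1/4$, and let every proportion be at least $a/K$. The critical number of components is then

$$K^*=\frac{\alpha a}{1-a}\,\frac{\log N}{\log\log N}.$$

If $K\sim\kappa K^*$ with $0<\kappa<1$, SEM restarted at $\bar q$ is uniformly consistent on $\mathcal M_N$. If $\kappa>1$, its worst-case error stays bounded away from zero for every restart point.

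For fixed $K$ we obtain the order of the exponent but not its constant. When $K=3$, the choice $b=4/5$ places it between $0.27/\varepsilon$ and $1.1/\varepsilon$ for small $\varepsilon$.

**Remark 3.2** For $K=2$ there is no such effect. In that case

$$T_1(p)-p_1=(p_1^*-p_1)\,p_1p_2\int\frac{(f_1-f_2)^2}{h_p}\,d\mu,$$

and the factor multiplying $p_1^*-p_1$ lies in $[4\lambda^2p_1p_2,1]$. Hence $T_k(p)\ge\min(p_k,\varepsilon)$, and $g_k(p)\ge1+\lambda^2\varepsilon/2$ when $p_k\le3\varepsilon/4$. A run from $\bar q$ whose steps are $(\lambda^2\varepsilon^4/4,c)$-accurate therefore keeps both weights above $\varepsilon/2$. The proof of Theorem 1(i) then works under the condition $c\le\varepsilon/2$.

**Remark 3.3** Assumption (A3) corresponds to (H2) of Diebolt and Celeux. For two components with bounded likelihood ratios, their (H4) forces (A2). Constant thresholds, as in part (iii), appear in their Theorem 3(iv). We have not tried to optimize the powers of $\varepsilon$ in Theorem 2.

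**Remark 3.4** SEM is also used to select the number of components, by deleting a class that becomes too small. The proof of (3.4) shows that the first run ends within $\tau=\lceil\varepsilon^{-6}\rceil$ steps, with probability at least $1-3\tau Ne^{-\Lambda^-}$. On that event the deletion rule removes a true component.

**Remark 3.5** The update in Theorem 2(iii) is the complete-data posterior mean under a uniform prior. It differs from the label frequencies by at most $2K/N$. Parts (ii) and (iii) show that this small change, which makes restarts unnecessary, separates exponential from polynomial cost.

### 3.2 Proof of Theorems 1 and 2

Part I proves the positive statements, using $V$ to keep the iterates away from the boundary. Part II constructs a mixture in which $p_1$ can grow only if $p_K$ shrinks like a very large power of it. Step 5 shows that a typical run then ends prematurely. Step 7 shows that the exceptional runs do not last long enough to affect $\Psi_N$.

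**PART I**

**Step 1** Consider a mixture in $\mathcal M(K,\varepsilon,\lambda)$. Put $\eta=\lambda^2\varepsilon^4/4$ and $c_0=\varepsilon e^{-2-\Lambda^+}$.

**Lemma 3.1** *(a) If $|\log\{p'_k/T_k(p)\}|\le\eta$ for all $k$, then $V(p')\le\max\{V(p)-\eta,\,3\varepsilon^3\}$.*

*(b) Suppose $c\le c_0$ and $V(p)\le\varepsilon\Lambda^+$. Then an $(\eta,c_0)$-accurate step from $p$ is accepted, satisfies the hypothesis of (a), and gives $V(p')\le\varepsilon\Lambda^+$. Moreover, $V(\bar q)\le\varepsilon\Lambda^+\le\log K$.*

*Proof.* (a) We have $V(p')\le V(T(p))+\eta$. If $|p-p^*|\ge\varepsilon^2$, then (2.2) gives $V(T(p))\le V(p)-2\eta$. Otherwise all $p_k\ge\varepsilon/2$, and

$$V(T(p))\le V(p)\le\sum_k(p_k-p_k^*)^2/p_k\le2\varepsilon^3 .$$

(b) Write $T_k=T_k(p)$. The terms $p_k^*\log(p_k^*/T_k)-p_k^*+T_k$ are nonnegative, and their sum is $V(T(p))\le\varepsilon\Lambda^+$. Hence

$$T_k\ge p_k^*\exp(-1-\varepsilon\Lambda^+/p_k^*)\ge e\,c_0 .$$

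Accuracy therefore applies to every coordinate, and $p'_k\ge c_0$. The bound on $V(p')$ follows from (a), since $3\varepsilon^3\le\varepsilon\Lambda^+$.

Finally, $D(p^*\|\bar q)$ is convex in $p^*$, so it is largest at (3.2). There it is at most $\{1-(K-1)\varepsilon\}\log K=\varepsilon\Lambda^+$, because $K\varepsilon\le1$. □

**Step 2** *Proof of Theorem 1(i).* The statement about $\hat p$ follows from Lemma 2.2.

With $\lambda=N^{-1/6}$ we have $Nc\eta^2\ge N^{1/12-o(1)}$, whereas $K\log(2N)=N^{o(1)}$. Apply Lemma 2.3(ii) to the state space of the chain. With probability tending to 1, the sample is such that each step is $(\eta,c)$-accurate except with probability at most $\exp(-N^{1/13})$.

Let $n=\lceil\eta^{-1}\log N\rceil$. Start from any state, and suppose that $2n$ successive steps are accurate. Recall that $V\le\log N$ on $J$. If the first $n$ steps are accepted, Lemma 3.1(a) brings $V$ to at most $3\varepsilon^3$, and (b) prevents any later restart. If one of them is rejected, the chain moves to $\bar q$ and does not restart again. In both cases $V\le3\varepsilon^3$ at time $2n$. Thus

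$$\Psi_N\{V>3\varepsilon^3\}\le2n\exp(-N^{1/13})=o(\varepsilon).$$

By Pinsker's inequality, $V(p)\le3\varepsilon^3$ implies $|p-p^*|\le3\varepsilon^{3/2}$. This proves the assertion.

**Step 3** *Proof of Theorem 2(i) and (iii).* Now $\eta=\varepsilon^{16}/4$. For (i), write $N=r\varepsilon^{-40}e^{\Lambda^+}$ with $r\ge1$. For small $\varepsilon$ we have $c\le c_0$ and

$$Nc_0\eta^2=\frac{r\varepsilon^{-7}}{16e^2},\qquad K\log(2N)\le\varepsilon^{-3}+\frac r\varepsilon .$$

By Lemma 2.3(i), the first $e^{1/\varepsilon}$ steps are all $(\eta,c_0)$-accurate with probability tending to 1. Lemma 3.1 gives (i), since $\eta^{-1}\log K\le\varepsilon^{-17}$.

For (iii), condition on the sample and on the current iterate $p$. The count $n_k$ is a sum of independent Bernoulli variables, with mean $N\hat T_k(p)$. Therefore

$$E\frac1{n_k+1}=\int_0^1E\,t^{n_k}\,dt\le\int_0^1e^{-N\hat T_k(p)(1-t)}dt\le\frac1{N\hat T_k(p)} .$$

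This is the usual estimate for Laplace's add-one rule. By Jensen's inequality and (2.3), the next iterate $p''$ satisfies

$$E\,D(\hat p\|p'')\le D(\hat p\|p)-\{L_N(\hat p)-L_N(p)\}+K/N .$$

Sum over the iterations and use the concavity of $L_N$. The average of the first $M$ iterates has expected loglikelihood deficit at most $(\log K)/M+K/N=o(\varepsilon^{18})$. For EM, (2.3) and the monotonicity of the likelihood bound the deficit of the $M$th iterate by $(\log K)/M$. Markov's inequality and Lemma 2.2 finish the proof.

**PART II**

From now on, $\varepsilon$ is small enough in terms of $b$. Put

$$A=\frac{1-b}\varepsilon-K\ge1,\qquad y=\log\frac{(K-2)b}{1-b},$$

so that $\Lambda^-=Ay$. We may assume $y>0$, since otherwise there is nothing to prove. We have $A+1\le1/\varepsilon$ and $y\le1/\varepsilon$, hence $\Lambda^-\le\varepsilon^{-2}$. Number the components so that $q_1\le q_K\le q_k$ for $1<k<K$.

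**Step 4** *The mixture.* Let $a=(1,0,\dots,0,-A)$, $\sigma=1/(2A)$ and $0<\gamma\le\varepsilon^5$. On the $K+2$ points $+,-,1,\dots,K$, define

$$f_k(\pm)=\frac{1\pm\sigma a_k}4,\qquad f_k(j)=\frac12\Big(\frac{1-\gamma}K+\gamma\,\mathbf 1_{\{j=k\}}\Big).\tag{3.5}$$

The proportions are (3.2). The points $1,\dots,K$ ensure that (2.1) holds with $\lambda=\gamma/2$.

Put $s=\sigma\,a\cdot p$ and $s^*=\sigma\,a\cdot p^*=\sigma(b+\varepsilon)$. Both lie in $[-1/2,1/2]$. Define

$$G_k(p)=\frac12+\sum_\pm\frac{1\pm\sigma a_k}{4}\,\frac{1\pm s^*}{1\pm s}=1+\frac{(s^*-s)(\sigma a_k-s)}{2(1-s^2)}.\tag{3.6}$$

The first expression shows that $2/3\le G_k\le2$. Each of $f_k$, $h_p$ and $h^*$ gives mass $1/2$ to $\{1,\dots,K\}$, so

$$g_k(p)-G_k(p)=\sum_{j=1}^K\frac{\{f_k(j)-h_p(j)\}\{h^*(j)-h_p(j)\}}{h_p(j)} .$$

Here $|f_k(j)-h_p(j)|\le\gamma/2$, $\sum_j|h^*(j)-h_p(j)|\le\gamma$ and $h_p(j)\ge1/(4K)$. Thus $|g_k-G_k|\le2K\gamma^2$, and

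$$|\log(g_k/G_k)|\le8K\gamma^2\le\varepsilon^8.\tag{3.7}$$

Since $G_k$ is affine in $a_k$, we have $G_2=\dots=G_{K-1}$ and $AG_1+G_K=(A+1)G_2$. Concavity of the logarithm gives the key inequality

$$\log G_K\le(A+1)\log G_2-A\log G_1\quad\text{for every }p.\tag{3.8}$$

Deriving a monotone product of weights from a linear relation between growth rates is Volterra's device for proving competitive exclusion; see Hofbauer and Sigmund (1998).

Finally, put

$$u=p_2+\dots+p_{K-1},\qquad Y(p)=\log\{(K-2)p_1/u\}.$$

If $Y(p)\le y$, then $p_1\le p_1/(p_1+u)\le b$, and so $s^*-s\ge\sigma\varepsilon$. By (3.6), $G_1\ge1$ and $G_1-G_2\ge\sigma^2\varepsilon/2\ge\varepsilon^3/8$. Hence

$$Y(p)\le y\quad\Longrightarrow\quad p_1\le b,\quad G_1\ge1,\quad\log(G_1/G_2)\ge\varepsilon^3/16.\tag{3.9}$$

**Step 5** *One run.* Let $\tau=\lceil\varepsilon^{-6}\rceil$.

**Lemma 3.2** *Suppose $\log(1/q_1)\le\varepsilon^{-2}$ and $\theta\le\varepsilon q_1$. Follow a run from $q$ until it ends, or an iterate has $Y>y$, or $\tau$ steps have been made. If these steps are $(\varepsilon^8,\theta)$-accurate, one of the first two events occurs. If the second occurs, at time $\nu$, then*

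$$q_K\prod_{m<\nu}g_K(p^{(m)})\le2e^{-\Lambda^-}.\tag{3.10}$$

*Proof.* The numbering of the components gives $-\varepsilon^{-2}\le Y(q)\le0$ and $q_K\le u^{(0)}$.

We claim that at each step considered, the increments of $\log p_1$ and $\log u$ differ from $\log G_1$ and $\log G_2$ by at most $2\varepsilon^8$. Suppose this holds for the earlier steps. By (3.9), the current point has $p_1\ge q_1e^{-2\tau\varepsilon^8}\ge q_1/2$. Since $Y\le y$, it also has $u\ge p_1(1-b)/b$. Thus $T_S(p)\ge\varepsilon q_1\ge\theta$ for both $S=\{1\}$ and $S=\{2,\dots,K-1\}$. Accuracy and (3.7) prove the claim for the current step.

By (3.9), each accepted step increases $Y$ by at least $\varepsilon^3/16-4\varepsilon^8\ge\varepsilon^3/20$. Since $\tau\varepsilon^3/20>\varepsilon^{-2}+y$, the first assertion follows.

For the second, sum (3.8) over $m<\nu$ and use (3.7). The accumulated error is at most $(4A+3)\tau\varepsilon^8=O(\varepsilon)$, so

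$$\sum_{m<\nu}\log g_K(p^{(m)})\le\log\frac{u^{(\nu)}}{u^{(0)}}-A\{Y(p^{(\nu)})-Y(q)\}+O(\varepsilon)\le-\log q_K-Ay+O(\varepsilon).$$

This gives (3.10). □

**Step 6** *Proof of Theorem 2(ii).* Take $\gamma=\varepsilon^5$, $q=\bar q$ and $\theta=\varepsilon^2$. The mixture belongs to $\mathcal M$. We discard two events.

First, $N\varepsilon^{18}\ge N^{1/2}$, $K\le N^{1/40}$ and $\Lambda^-\le N^{1/20}$. By Lemma 2.3(i), the first $M$ steps are all $(\varepsilon^8,\theta)$-accurate, except with probability at most $Me^{-\Lambda^-}$.

Second, each of the $K+2$ points has probability at least $\varepsilon/4$. By the Chernoff bound, all their empirical frequencies are within a factor $e^{\varepsilon^8}$ of their probabilities, except with probability at most

$$2(K+2)\exp(-N\varepsilon^{17}/48)\le e^{-\Lambda^-}.$$

When they are, $\hat g_K(p)\le e^{\varepsilon^8}g_K(p)$ for every $p$.

Now condition on the sample and consider one run, with time counted from its start. Define

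$$R_m=\frac{p_K^{(m)}}{q_K\prod_{j<m}\hat g_K(p^{(j)})}$$

while the run lasts, and $R_m=0$ afterwards. The conditional mean of $p'_K$ is $p_K\hat g_K(p)$, so $(R_m)$ is a nonnegative supermartingale with $R_0=1$.

Suppose that neither discarded event occurs, and that the run reaches $Y>y$ within the first $M$ steps of the algorithm. Then $p_K^{(\nu)}\ge1/N$, and Lemma 3.2 gives

$$R_\nu\ge\frac{e^{\Lambda^-}}{2Ne^{\tau\varepsilon^8}}\ge\frac{e^{\Lambda^--1}}N .$$

By the maximal inequality, $(R_m)$ reaches this level with probability at most $Ne^{1-\Lambda^-}$. At most $M$ runs begin before time $M$, and $p_1>b$ implies $Y>y$. The probability in (3.4) is therefore at most $(eMN+M+1)e^{-\Lambda^-}\le3MNe^{-\Lambda^-}$.

**Step 7** *Proof of Theorem 1(ii) and (iii).* Take $\theta=\varepsilon N^{-1/4}$ in case (ii) and $\theta=\varepsilon c$ in case (iii). Put

$$\ell=\log(1/\theta),\qquad\zeta=\theta\varepsilon^{18}/\ell,\qquad\eta'=\varepsilon\zeta/8 .$$

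We need $\gamma\le\varepsilon^5$ and $8K\gamma^2\le\eta'$. In case (ii), $\eta'=N^{-1/4-o(1)}$. Thus $\gamma=2N^{-1/6}$ is admissible for large $N$, and the mixture belongs to $\mathcal M_N$. In case (iii), take a small enough constant $\gamma$.

For a state $p$, let $\tilde p$ be the probability vector proportional to $(p_1,\dots,p_{K-1},e^{-\zeta}p_K)$. In both cases $N\theta\eta'^2\ge N^{1/4-o(1)}$. By Lemma 2.3(ii), with probability tending to 1 the sample has the following two properties for every state $p$:

- A step from $p$ fails to be $(\varepsilon^8,\theta)$-accurate with probability at most $\exp(-N\theta\varepsilon^{16}/24)$.
- A step from $\tilde p$ fails to be $(\eta',\theta)$-accurate with probability at most $\exp(-N\theta\eta'^2/24)$.

Fix such a sample.

*Runs that reach $p_1>b$ are rare.* Lemma 3.2 applies, because $q_1\ge c\ge e^{1-\Lambda^-}$. Suppose that its steps are accurate and that the run reaches $Y>y$. Accepted steps have $p_K'\ge c\ge\theta$, so accuracy applies to the last coordinate too. Then (3.10) gives

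$$p_K^{(\nu)}\le2e^{\tau\varepsilon^8}e^{-\Lambda^-}<c,$$

which is impossible. Consequently,

$$P\{\text{a run visits }p_1>b\}\le\tau\exp(-N\theta\varepsilon^{16}/24).\tag{3.11}$$

*Runs do not last too long.* We use a change of measure. Under a new law $Q$, each step from $p$ is replaced by a step from $\tilde p$. Consider

$$Z(p)=\log p_K+A\log p_1-(A+1)\log u .$$

We have $Z(\tilde p)=Z(p)-\zeta$, and $|Z|\le\ell/\varepsilon$ on $J$. By (3.7) and (3.8), an accepted $(\eta',\theta)$-accurate step from $\tilde p$ gives

$$Z(p')\le Z(\tilde p)+2(A+1)(\eta'+8K\gamma^2)\le Z(p)-\zeta/2 .$$

Let $\tau'=\lfloor4\ell/(\varepsilon\zeta)\rfloor+1$, which is $N^{O(1)}$. There cannot be $\tau'$ such steps in succession. Hence, from any state, the event $E$ that a restart occurs within $\tau'$ steps has $Q(E)\ge1/2$ for large $N$.

Under $Q$, the law of each label is the exponential tilt of its law under $P$ by $-\zeta\mathbf 1_{\{k=K\}}$. An indicator has variance at most $1/4$, so this tilt has divergence at most $\zeta^2/8$. By the chain rule, over $\tau'$ steps,

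$$D(Q\|P)\le N\tau'\zeta^2/8\le N\theta\varepsilon^{17}.$$

The data processing inequality gives $Q(E)\log\{1/P(E)\}\le D(Q\|P)+\log2$. Thus $P(E)\ge\frac14\exp(-2N\theta\varepsilon^{17})$. From any state, the expected time to the next restart is therefore at most

$$4\tau'\exp(2N\theta\varepsilon^{17}).\tag{3.12}$$

*Conclusion.* The chain regenerates at each restart. Hence $\Psi_N$ is unique, and the mass it gives to a set is at most the expected number of visits to that set in one run. By (3.11), (3.12) and the strong Markov property,

$$\Psi_N\{p_1>b\}\le4\tau\tau'\exp\Big\{-N\theta\varepsilon^{16}\Big(\frac1{24}-2\varepsilon\Big)\Big\}.$$

This tends to 0, since $N\theta\varepsilon^{16}\ge N^{3/4-o(1)}$. The proofs of Theorems 1 and 2 are complete. □

## 4 Normal components, random restarts and the sequential version

The mixture (3.5) was designed to attain the exponent $\Lambda^+$. We now show that the same mechanism operates for normal densities, whatever the restart distribution.

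### 4.1 Theorem 3

Let $\varphi$ be the standard normal density and let $0<\varepsilon\le\delta$. Take

$$f_1=\varphi(\cdot+\delta),\quad f_2=\varphi(\cdot-\delta),\quad f_3=\varphi(\cdot+1),\quad f_4=\varphi(\cdot-1).$$

The balance between the two central components is measured by

$$w(p)=\frac{p_2-p_1}{p_1+p_2}.$$

The true proportions are specified by $p_3^*=p_4^*=\varepsilon$ and $w(p^*)=w^*\in[-1/2,1/2]$.

More generally, take $L\ge1$ such blocks on disjoint copies of the real line, each with total weight $1/L$. Then $K=4L$, and $w(p)$ and $w^*$ are vectors with one coordinate per block. The proof below shows that (2.1) holds with $\lambda$ an absolute constant times $\delta$.

In the global sequential algorithm of Diebolt and Celeux, one observation is added before each step and all labels are drawn afresh. We use it with the restart rule of Subsection 2.3.

**Theorem 3** *There are absolute constants $\delta_0>0$ and $C\ge1$ for which the following holds. Let $\varepsilon\le\delta\le\delta_0$, let $c$ and $\Gamma_N$ be arbitrary, and let $M\ge1$. Put*

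$$\omega=C\Big(\frac\varepsilon\delta+\delta\log\frac1c\Big),\qquad\beta=2M(2N)^K\exp(-Nc\,\delta^2\varepsilon^2/48).$$

*(i) Let $q^{(m)}$ be the starting point of the run containing $p^{(m)}$. With probability at least $1-\beta$,*

$$\|w(p^{(m)})-w(q^{(m)})\|_\infty\le\omega\quad\text{for all }m\le M.\tag{4.1}$$

*(ii) There is a value of $w^*$ for which*

$$P\big\{\|w(p^{(m)})-w^*\|_\infty\le\omega\text{ for some }m\le M\big\}\le(M+1)(4\omega)^L+\beta .$$

*(iii) Launch the global sequential algorithm at sample size $N$ from a draw of $\Gamma_N$, with thresholds $c(n)\ge n^{-\alpha}$, where $0<\alpha<1$. With probability at least*

$$1-\sum_{n>N}2(2n)^K\exp(-n^{1-\alpha}\delta^2\varepsilon^2/48),$$

*for every $n>N$ the iterate based on $n$ observations satisfies the inequality in (4.1), with $\log n$ in place of $\log(1/c)$.*

**Remark 4.1** Take four components, $w^*=1/2$, $\delta=8C\varepsilon$, restarts at $\bar q$, and $c\ge N^{-1/4}$. Let $\varepsilon\to0$ with

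$$\varepsilon^{-16}\le N\le\exp\{1/(64C^2\varepsilon)\}.$$

Then $\omega\le1/4$. With probability tending to 1, the first $\exp(N^{1/3})$ iterates all have $p_2/p_1\le5/3$, and so does their average. The true ratio is 3. Likewise, the sequential algorithm with $c(n)\ge n^{-1/4}$, launched at the lower end of this range, has $p_2/p_1\le5/3$ throughout the range.

**Remark 4.2** Take $\delta=\varepsilon^{1/2}$, $c\ge N^{-1/4}$ and $(K/\varepsilon)^{16}\le N\le\exp(\varepsilon^{-1/4})$, with $\varepsilon\to0$. Then $\omega=O(\varepsilon^{1/4})$, and $\beta\to0$ for $M\le(4\omega)^{-L}$. By (ii), every restart distribution needs at least of the order of $(4\omega)^{-L}$ iterations, in the worst case, to locate $w^*$ within $\omega$. This is the cost of searching a grid of mesh $4\omega$, although the loglikelihood is concave.

### 4.2 Proof of Theorem 3

Steps 1 to 3 are deterministic and concern one block. The letters $C_j$ and $a_0$ denote positive absolute constants, and $\delta_0$ is decreased when necessary.

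**Step 1** *Expansion of the EM map.* Put $\bar f=(f_1+f_2)/2$, $\psi_0=(f_2-f_1)/(2\delta)$, and $\psi_j=f_j-\bar f$ for $j=3,4$. Then

$$h_p-h^*=v_0\psi_0+v_3\psi_3+v_4\psi_4,$$

where $v_j=p_j-\varepsilon$ for $j=3,4$, and

$$v_0=\delta\{(1-2\varepsilon)(w-w^*)-w(v_3+v_4)\},\qquad w=w(p).\tag{4.2}$$

Let $\rho=|v_0|+|v_3|+|v_4|$, so that $\rho\le3$. For all $p$,

$$e^{-|x|-1/2}\le h_p/\varphi\le e^{|x|},\qquad|\psi_j|/\varphi\le(1+|x|)e^{|x|}.\tag{4.3}$$

These bounds control all the integrals below and justify dominated convergence.

As $\delta\to0$, the functions $\bar f,\psi_0,\psi_3,\psi_4$ converge in $L^1$ to $\varphi,\ x\varphi,\ f_3-\varphi,\ f_4-\varphi$, which are linearly independent. For small $\delta$, the $L^1$ norm of any linear combination of them is thus at least a constant times the norm of its coefficients. This proves the claim about (2.1). With (2.2), it also gives

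$$V(T(p))\le V(p)-a_0\rho^2.\tag{4.4}$$

Next, use $\log g\le g-1$ and the identity

$$\frac{h^*}{h_p}=1-\frac{h_p-h^*}{h^*}+\frac{(h_p-h^*)^2}{h^*h_p}.$$

They yield

$$\log g_3+2\log g_4\le-\sum_{j=0,3,4}B_jv_j+C_1\rho^2,\qquad B_j=\int\frac{(f_3+2f_4)\psi_j}{h^*}\,dx.\tag{4.5}$$

As $\delta\to0$, uniformly in $\varepsilon\le\delta$ and in $w^*$,

$$B_0\to1,\qquad B_3\to e+2e^{-1}-3=0.45\ldots,\qquad B_4\to2e+e^{-1}-3=2.80\ldots$$

We may therefore assume that all three lie in $[1/3,3]$.

Finally, $\int\psi_0\,dx=0$, so $g_2-g_1=2\delta\int\psi_0(h^*-h_p)/h_p\,dx$. By (4.3), the $g_k$ are bounded below by a positive constant. Hence

$$|\log(g_2/g_1)|\le C_2\,\delta\rho.\tag{4.6}$$

**Step 2** *A decreasing function.* Consider a sequence of points whose coordinates are all at least $c$. Suppose that successive points $p,p'$ satisfy

$$|\log\{p'_k/T_k(p)\}|\le\delta\varepsilon\quad\text{for all }k.\tag{4.7}$$

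Since $w=\tanh\{\frac12\log(p_2/p_1)\}$, inequality (4.6) gives

$$|w(p')-w(p)|\le C_2\delta\rho+\delta\varepsilon.\tag{4.8}$$

Put $r=400\varepsilon/\delta$, and suppose $w(p)\ge w^*+r$. By (4.2), $v_0\ge200\varepsilon-\delta\rho$, and therefore $\rho\ge100\varepsilon$. The negative parts of $v_0,v_3,v_4$ are at most $\delta\rho,\varepsilon,\varepsilon$ respectively. For $B\in[1/3,3]$ we have $Bv\ge|v|/3-4\max(-v,0)$. Hence, for $\delta\le1/100$,

$$\sum_jB_jv_j\ge\rho/3-4\delta\rho-8\varepsilon\ge\rho/5 .$$

Define

$$W=\log p_3+2\log p_4+(C_1/a_0)V.$$

The quadratic terms in (4.4) and (4.5) cancel. For small $\delta_0$ we obtain

$$W(p')-W(p)\le-\rho/5+(3+C_1/a_0)\delta\varepsilon\le-\rho/10.\tag{4.9}$$

**Step 3** *The total movement of $w$.* The oscillation of $W$ on $\{\min_kp_k\ge c\}$ is at most $(3+C_1/a_0)\log(1/c)$. Consider a stretch of consecutive points with $w\ge w^*+r$. By (4.9), the sum of $\rho$ over the steps within this stretch is $O(\log(1/c))$. By (4.8) and $\varepsilon\le\rho$, the total movement of $w$ within the stretch is at most

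$$d=C_3\,\delta\log(1/c).$$

Reflection of the real line gives the same bound for stretches with $w\le w^*-r$. Since $c\le1/4$, we may enlarge $C_3$ so that every single step also moves $w$ by at most $d$.

If the whole sequence is one such stretch, $w$ oscillates by at most $d$. Otherwise every maximal stretch is adjacent to a point outside its region, and so contains a point within $r+d$ of $w^*$. All points of the sequence are then within $r+2d$ of $w^*$. In either case, the oscillation of $w$ is at most $2r+4d$. This is at most $\omega$ for a suitable $C$.

**Step 4** *Return to SEM.* With $L$ blocks, $T$ gives each block the mass $1/L$, and acts on the normalized weights of each block as the one-block map. Normalized weights of points of $J$ are at least $c$. An accepted $(\delta\varepsilon/2,c)$-accurate step satisfies (4.7) in every block after normalization. Step 3 and Lemma 2.3(i) now give (i).

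For (ii), generate in advance the $M+1$ draws from $\Gamma_N$ that may be needed. Choose $w^*$ independently and uniformly in $[-1/2,1/2]^L$. On the event (4.1), an iterate can have its $w$ within $\omega$ of $w^*$ only if one of these draws has its $w$ within $2\omega$ of $w^*$. This has probability at most $(M+1)(4\omega)^L$. The bound in (ii) thus holds on average over $w^*$, and so for some $w^*$.

For (iii), the step that uses $n$ observations starts either from a fresh draw or from a frequency vector with denominator $n-1$. The proof of Lemma 2.3(i) applies to it with $N$ replaced by $n$. Sum the resulting bounds over $n$. All iterates up to sample size $n$ have coordinates at least $1/n$, so Step 3 applies with $c=1/n$. □

## APPENDIX

**Proof of Lemma 2.1** Jensen's inequality under the density $f_k$ gives $\log g_k(p)\ge\int f_k\log(h^*/h_p)\,d\mu$. Therefore

$$V(p)-V(T(p))=\sum_kp_k^*\log g_k(p)\ge D(h^*\|h_p).$$

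Pinsker's inequality and (2.1) yield (2.2).

If $\hat p_k>0$, the optimality conditions give $\hat g_k(\hat p)=1$. The numbers $f_k(x_i)/\{Nh_{\hat p}(x_i)\}$ then form a probability distribution on the sample. Applying Jensen's inequality under this distribution in the same way gives (2.3). □

**Proof of Lemma 2.2** The variables $\varepsilon f_k/h^*$ and their pairwise products take values in $[0,1]$. By Hoeffding's inequality, all their sample means are within $\Delta$ of their expectations, with probability at least $1-4K^2/N^2$.

Put $v=p-p^*$ and $\xi=h_p/h^*-1=\sum_kv_kf_k/h^*$. Then $E\xi=0$, and $E\xi^2\ge\lambda^2|v|^2$ by (2.1). On the event above, the sample mean of $\xi$ is at most $\Delta|v|/\varepsilon$. The sample mean of $\xi^2$ is at least $(\lambda^2-\Delta/\varepsilon^2)|v|^2\ge\lambda^2|v|^2/2$.

Since $1+\xi\le1/\varepsilon$, Taylor's formula gives $\log(1+\xi)\le\xi-\varepsilon^2\xi^2/2$. Hence

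$$L_N(p)-L_N(\hat p)\le L_N(p)-L_N(p^*)\le\frac{\Delta|v|}\varepsilon-\frac{\varepsilon^2\lambda^2|v|^2}4 .$$

Solving this quadratic inequality in $|v|$ gives (2.4). □

**Proof of Lemma 2.3** Fix $p$ and $S$. Under the joint law of the sample and the labels, $Np'_S$ is binomial with parameters $N$ and $T_S=T_S(p)$. Bernstein's inequality gives

$$P\big\{|p'_S-T_S|>\tfrac\eta2\max(T_S,\theta)\big\}\le2\exp(-N\theta\eta^2/12).$$

Outside this event, $\max(p'_S,T_S)\ge\theta$ implies $|p'_S-T_S|\le\frac\eta2\max(p'_S,T_S)$. It follows that

$$|\log(p'_S/T_S)|\le-\log(1-\eta/2)\le\eta.$$

A step from a fixed $p$ is thus inaccurate with probability at most $2^{K+1}\exp(-N\theta\eta^2/12)$.

For (i), the current iterate is either one of at most $N^{K-1}$ positive frequency vectors or a fresh draw from $\Gamma_N$. That draw may be generated in advance, independently of the sample. Given the sample and the draw, the conditional probability of an inaccurate step is at most the sum of the failure probabilities over these candidates, of which there are at most $N^K$. Taking expectations proves (i).

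For (ii), apply Markov's inequality to the sum over $p\in F$ of the conditional failure probabilities. □

## References

Blömer, J., Bujna, K. and Kuntze, D. (2014). A theoretical and experimental comparison of the EM and SEM algorithm. *Proceedings of the 22nd International Conference on Pattern Recognition*. arXiv:1310.5034.

Celeux, G. and Diebolt, J. (1985). The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Computational Statistics Quarterly*, **2**, 73–82.

Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statistics and Decisions*, Supplement **1**, 205–237.

Diebolt, J. and Celeux, G. (1992). Asymptotic properties of a stochastic EM algorithm for estimating mixing proportions. Rapport de Recherche INRIA 1591.

Hofbauer, J. and Sigmund, K. (1998). *Evolutionary Games and Population Dynamics*. Cambridge University Press.

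Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J. and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *Advances in Neural Information Processing Systems*, **29**. arXiv:1609.00978.

Mollison, D. (1991). Dependence of epidemic and population velocities on basic parameters. *Mathematical Biosciences*, **107**, 255–287.

Naim, I. and Gildea, D. (2012). Convergence of the EM algorithm for Gaussian mixtures with unbalanced mixing coefficients. *Proceedings of the 29th International Conference on Machine Learning*. arXiv:1206.6427.

Nielsen, S. F. (2000). The stochastic EM algorithm: estimation and asymptotic results. *Bernoulli*, **6**, 457–489.

Zhao, R. (2022). Convergence rate analysis of the multiplicative gradient method for PET-type problems. arXiv:2109.05601.
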